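# The Complexity of Locally Forced Decisions in Markov Decision Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** LP-based local approximation evaluates a control in a discounted Markov Decision Problem (MDP) by comparing two bounds that make opposite assumptions about the unexplored states. The explored states may therefore force a control to be optimal long before the bounds show it. We ask whether an efficient algorithm can exploit this. Fix a rational discount factor $\alpha$, and allow $c\ge2$ controls per state and $d\ge2$ successors per control. We prove that it is NP-hard to tell whether a neighborhood of the initial state forces a control or leaves room for almost the full worst-case error. Now assume the Exponential Time Hypothesis, and let $\gamma>0$ and $\kappa=\log(cd)/\log(1/\alpha)$. Consider a deterministic algorithm that always finds an $\varepsilon$-optimal control, in time polynomial in $1/\varepsilon$ and in the data it reads. We show that it explores more than $(1/\varepsilon)^{\kappa-\gamma}$ states of some MDPs in which a neighborhood of at most $(\log(1/\varepsilon))^{1+\gamma}$ states forces the decision. Both exponents are best possible. In contrast, the best local bounds on the gap of an entire policy can be computed by linear programming.

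## 1 Introduction

When an MDP is too large to be solved, a decision at one state can still be evaluated from a small set $\hat S$ of states around it. Heinz, Kaibel, Peinhardt, Rambau, and Tuchscherer [3] do this with two linear programs. One gives all unexplored states the smallest possible cost, and the other gives them the largest possible cost. With at most $c$ controls per state and $d$ successors per control, accuracy $\varepsilon$ is reached with $O((1/\varepsilon)^\kappa)$ states, where

$$\kappa=\frac{\log(cd)}{\log(1/\alpha)}.$$

A control is declared optimal once its upper bound does not exceed the lower bounds of its competitors [3, Remark 5].

This test ignores that competing controls may lead to the same unexplored states. Suppose that the only two controls have the same successor and slightly different stage costs. The initial state alone then shows which one is optimal, yet the two bounds may separate only after very many states. We say that $\hat S$ *forces* a control if the control is optimal whatever lies outside $\hat S$. Our question is whether an efficient method can stop when the decision is forced, or at least soon afterwards.

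We give two main results, both for $c,d\ge2$. The first concerns a given neighborhood. Unless P = NP, no polynomial-time method can always improve on the a priori error bound by a constant factor, even for a control that is forced (Theorem 1).

The second concerns algorithms that may explore as they like. Under the Exponential Time Hypothesis, efficient deterministic algorithms have a sharp threshold. If a neighborhood of $O(\log(1/\varepsilon))$ states forces the decision, they need no other states. If it has $(\log(1/\varepsilon))^{1+\gamma}$ states, they may need almost the worst-case number (Theorem 2 and Corollary 1). An algorithm with unlimited running time never needs more than the forcing neighborhood. We also show that the obstacle disappears for deterministic transitions and for the evaluation of entire policies (Theorem 3).

The closest earlier work is on forecast horizons. Bean, Hopp, and Duenyas [1] test by mixed-integer programming whether a first decision is optimal for all terminal cost vectors in a given set. Our notion of forcing is essentially theirs. Several related exact problems are known to be hard: minimax regret under uncertain rewards [13], the comparison of two states under all transition probabilities [8], and zonotope containment [7]. Hardness of the exact test is thus to be expected. What we add is hardness with an essentially maximal gap, which persists however small the uncertainty about the unexplored states becomes. This persistence is what yields a lower bound on the number of states.

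The known lower bounds for local planning [3, 6] use trees, where the information needed for the decision is missing. Instance-dependent upper bounds such as [2] count the states relevant to near-optimal policies. A gap between information and computation is known for reinforcement learning with linear function approximation [5]. Ours occurs without function approximation.

Section 2 fixes the notation. Section 3 proves the hardness result, and Section 4 applies it to the number of explored states. Section 5 contains the matching algorithms.

## 2 Preliminaries

Throughout, the integers $c\ge2$ and $d\ge1$ and the rational discount factor $\alpha\in(0,1)$ are fixed. Logarithms without a subscript have base two.

A *$(c,d)$-MDP* has a finite state space $S$ with an initial state $i_0$. Each state $i$ has a non-empty set $U(i)$ of at most $c$ controls. A control $u\in U(i)$ has an expected stage cost $g(i,u)\in[0,1]$ and transition probabilities $p_{ij}(u)$, at most $d$ of which are positive. Data read by algorithms are rational. We write $J_\mu$ for the value function of a policy $\mu$ and $J^*$ for the optimal value function. Both take values in $[0,C]$, where $C=1/(1-\alpha)$.

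The *loss* of a control $u\in U(i_0)$ is

$$\ell(u)=g(i_0,u)+\alpha\sum_j p_{i_0j}(u)J^*(j)-J^*(i_0).$$

The control is *$\varepsilon$-optimal* if $\ell(u)\le\varepsilon$, and *optimal* if $\ell(u)=0$.

*Remark 1.* In [3], a control is rated by $J_u(i_0)-J^*(i_0)$, where $J_u$ is the optimal value function when $u$ must be used at every visit to $i_0$. This quantity is at least $\ell(u)$, since $J_u\ge J^*$. It is at most $C\ell(u)$, since using $u$ at $i_0$ and an optimal policy elsewhere loses $\ell(u)$ per visit. Hence the two notions of an optimal control agree.

*Exploring* a state reveals its controls with their costs and transition probabilities. Let $\hat S\ni i_0$ be a set of explored states. Its *boundary* $\partial\hat S$ consists of the states outside $\hat S$ that can be entered from $\hat S$ in one transition. A *completion* is any $(c,d)$-MDP with the given data on $\hat S$.

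For $b\in[0,C]^{\partial\hat S}$, consider the problem that stops on entering a boundary state $j$ and then pays $b_j$. Denote its value functions on $\hat S\cup\partial\hat S$ by $J_\mu^b$ and $J^b=\min_\mu J^b_\mu$, and put

$$Q^b(u)=g(i_0,u)+\alpha\sum_jp_{i_0j}(u)J^b(j).$$

We use two standard facts [10]. First, $J_\mu^b$ is affine and nondecreasing in $b$. Second, $J^b$ is the componentwise largest vector with boundary part $b$ in the polytope

$$P=\Big\{J\in[0,C]^{\hat S\cup\partial\hat S}\;\Big|\;J(i)\le g(i,u)+\alpha\sum_jp_{ij}(u)J(j)\ \ \forall i\in\hat S\ \forall u\in U(i)\Big\}.$$

The two bounds of [3] are $J^0(i_0)$ and $J^C(i_0)$, where $0$ and $C$ stand for constant vectors.

In every completion, $J^*$ agrees with $J^b$ on $\hat S\cup\partial\hat S$ for $b=J^*|_{\partial\hat S}$. Conversely, every $b$ arises by making each boundary state $j$ absorbing with stage cost $(1-\alpha)b_j$. Therefore the best bound on $\ell(u)$ that follows from the explored data is

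$$\Delta(u)=\max_{b\in[0,C]^{\partial\hat S}}\big(Q^b(u)-J^b(i_0)\big).\tag{1}$$

**Definition 1.** *The set $\hat S$* forces *the control $u$ if $\Delta(u)=0$.*

The *$H$-neighborhood* $S(i_0,H)$ is the set of states reachable from $i_0$ in at most $H$ transitions. Its boundary cannot be entered before transition $H+1$. So for $\hat S=S(i_0,H)$, a control $u$ minimizing $Q^0$ satisfies the a priori bound

$$\Delta(u)\le Q^C(u)-J^0(i_0)\le\alpha^{H+1}C.\tag{2}$$

The *Exponential Time Hypothesis* (ETH) states that, for some $s>0$, no deterministic algorithm decides 3-SAT with $n$ clauses in time $O(2^{sn})$. Counting clauses rather than variables gives an equivalent hypothesis [4]. The *randomized ETH* is the same statement for bounded-error algorithms.

## 3 The Structural Result

We show that the two ends of the range allowed by (2) are hard to tell apart.

**Theorem 1.** *Let $c,d\ge2$ and $\eta\in(0,1)$. Given the data on a neighborhood $\hat S=S(i_0,H)$ and a control $u$ minimizing $Q^0$, it is NP-hard to distinguish between the following cases:*

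- *(i) $\Delta(u)\ge(1-\eta)\,\alpha^{H+1}C$;*
- *(ii) $\Delta(u)=0$.*

*Under ETH, there is no $\gamma>0$ for which they can be distinguished in time $2^{|\hat S|^{1-\gamma}}$ times a polynomial in the input length.*

The proof starts from the following problem.

**Definition 2 (Label Cover).** *An instance consists of a bipartite graph $(V,W,E)$ without isolated vertices, label sets $A$ and $\Sigma$, and maps $\pi_e\colon A\to\Sigma$ for $e\in E$. Labelings $f\colon V\to A$ and $f'\colon W\to\Sigma$* satisfy *the edge $e=(v,w)$ if $\pi_e(f(v))=f'(w)$. The* value *of the instance is the largest fraction of edges that can be satisfied simultaneously.*

We use the theorem of Moshkovitz and Raz [9] in the following form. For every fixed $\delta>0$, a 3-SAT formula with $n$ clauses can be transformed in polynomial time into a Label Cover instance with $|E|\le n^{1+o(1)}$ and with label sets whose sizes are bounded in terms of $\delta$. The value is $1$ if the formula is satisfiable, and at most $\delta$ otherwise.

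**Lemma 1.** *Fix an integer $k\ge4$. From a 3-SAT formula with $n$ clauses one can compute, in polynomial time, the data on a neighborhood $\hat S=S(i_0,H)$ of a $(2,2)$-MDP with $U(i_0)=\{u,u'\}$, and a set $D\subseteq\partial\hat S$, with the following properties:*

- *(a) $|\hat S|\le n^{1+o(1)}$ and $H=O(\log^2n)$. All stage costs in $\hat S$ are zero, and every trajectory from $i_0$ enters the boundary with transition $H+1$.*
- *(b) Some policy starting with $u$ enters the boundary in $D$ with probability one. No policy starting with $u'$ can enter it in $D$.*
- *(c) If the formula is unsatisfiable, then $Q^b(u)\le Q^b(u')$ for all $b$.*
- *(d) If the formula is satisfiable, then there is a set $Z\subseteq\partial\hat S\setminus D$ that some policy starting with $u'$ enters with probability one, and that every policy starting with $u$ enters with probability at most $3/k$.*

The idea is as follows. After $u'$, the controller labels a random vertex of $V$, which induces a label on a random neighbor $w$. After $u$, the controller labels $w$ directly, but must spread the probability over $k$ labels. In an instance of small value, this suffices to match $u'$ at all but a few vertices $w$.

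Property (c) tolerates no exceptions, however, and the exceptional vertices depend on $b$. We therefore let the controller bet on $w$ while $w$ is being drawn. A winner is released from the obligation to spread. With a small initial capital one can win on any prescribed small set, but never with large probability. This relation between small sets and betting strategies is due to Ville [12].

*Proof (Lemma 1).* Take the Label Cover instance for $\delta=1/k^2$, and let $\lambda(w)=\deg(w)/|E|$ for $w\in W$. Let $\Sigma'$ consist of $\Sigma$ and $k$ new labels. The boundary states are the pairs $[w,y]$ with $w\in W$ and $y\in\Sigma'$. The set $D$ consists of those with a new label.

All stage costs are zero. The controls $u$ and $u'$ lead deterministically into two separate branches. We first describe these without regard to the bounds $c$ and $d$.

*The branch of $u'$.* The first step moves to a state $v\in V$ with probability $\deg(v)/|E|$. The controls at $v$ are the labels $x\in A$. Control $x$ draws an edge $e=(v,w)$ at $v$ uniformly and moves to $[w,\pi_e(x)]$.

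*The branch of $u$.* Take a rooted tree with leaf set $W$ in which every inner node has one or two children and every leaf has depth $h=\max\{1,\lceil\log|W|\rceil\}$. Let $W_t$ be the set of leaves below a node $t$, with $W_w=\{w\}$ for a leaf. For a child $s$ of $t$, put $p_s=\lambda(W_s)/\lambda(W_t)$. Let $m=kh$.

The states of the branch are pairs $(t,z)$ of a node $t$ and a *capital* $z\in\{0,\frac1m,\dots,1\}$. The branch starts at the root with capital $1/k$. If $t$ is an inner node, a control at $(t,z)$ assigns capitals $z_s$ to the children of $t$ such that

$$\sum_sp_sz_s\le z+\frac1m.\tag{3}$$

It moves to $(s,z_s)$ with probability $p_s$. Thus every policy arrives at the leaf $w$ with probability $\lambda(w)$.

At a leaf state $(w,z)$, the controls are the sets $Y\subseteq\Sigma'$ with $|Y|=k$. If $z=1$, the sets with $|Y|=1$ are allowed as well. Control $Y$ moves to $[w,y]$ with $y$ uniform in $Y$.

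*Reduction to $c=d=2$.* Insert $h-1$ idle steps into the branch of $u'$, so that both branches take $h+1$ steps. The number $R$ of triples of a state, a control, and a successor is $O(|E|+|W|hm^3)\le n^{1+o(1)}$. Put $r=\lceil\log R\rceil$, and replace every step inside a branch by $2r$ steps.

The first $r$ of these select the original control by descending a tree with at most two deterministic controls per node. The other $r$ draw the successor by descending a tree with one control and at most two successors per node, using the appropriate conditional probabilities. Finally, delete all unreachable states.

This does not change the distributions that can be attained on the boundary. The result has $O(Rr)$ states, and $H=2r(h+1)$. This proves (a). For (b), choose the $k$ new labels at every leaf state, and note that no map $\pi_e$ produces a new label.

*Proof of (c).* Fix $b$, and let $f(v)$ be an optimal control at $v\in V$. Let $q_w$ be the distribution of $\pi_e(f(v))$ when $e=(v,w)$ is a uniformly random edge at $w$. Then

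$$Q^b(u')=\alpha^{H+1}\sum_{w}\lambda(w)\sum_yq_w(y)\,b_{[w,y]}.\tag{4}$$

Let $B=\{w\mid\max_yq_w(y)>1/k\}$. Giving each $w$ its most likely label satisfies at least a fraction $\lambda(B)/k$ of the edges. Since the value is at most $1/k^2$, we have $\lambda(B)\le1/k$.

Put $\beta_t=\lambda(B\cap W_t)/\lambda(W_t)$, so that $\beta_t=\sum_sp_s\beta_s$ at inner nodes. We describe a policy in the branch of $u$ that visits only states $(t,z)$ with $z\ge\beta_t$. The starting state has this property. At an inner state with this property, choose $z_s=\lceil m\beta_s\rceil/m$. This preserves the property, and it satisfies (3) because

$$\sum_sp_sz_s\le\beta_t+\frac1m\le z+\frac1m.$$

At a leaf $w\in B$ we have $\beta_w=1$, so the capital is $1$. There the policy chooses a single label minimizing $b_{[w,y]}$. At a leaf $w\notin B$, it chooses $k$ labels with the smallest values $b_{[w,y]}$. The uniform distribution on these labels has the smallest expectation among all distributions with entries at most $1/k$, and $q_w$ is such a distribution.

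In both cases, the expected terminal cost at $w$ is at most the inner sum in (4). Hence $Q^b(u)\le Q^b(u')$.

*Proof of (d).* Let $f$ and $f'$ satisfy all edges, and put $Z=\{[w,f'(w)]\mid w\in W\}$. Using $f$ after $u'$ enters $Z$ with probability one.

Consider any policy starting with $u$. By (3), its expected capital on arrival at a leaf is at most $1/k+h/m=2/k$. So the capital equals $1$ with probability at most $2/k$. If it is smaller than $1$, then $Z$ is entered with conditional probability at most $1/k$. The total probability is at most $3/k$. $\square$

*Proof (Theorem 1).* Apply Lemma 1 with $k\ge3/\eta$. Both controls minimize $Q^0$, because the stage costs vanish. If the formula is unsatisfiable, then (c) gives $\Delta(u)=0$.

If it is satisfiable, let $b$ be $0$ on $Z$ and $C$ elsewhere. By (d), we have $Q^b(u')=0$ and $Q^b(u)\ge(1-3/k)\alpha^{H+1}C$. The claim under ETH follows from $|\hat S|\le n^{1+o(1)}$. $\square$

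*Remark 2.* The construction does not depend on $\alpha$. If the discount factor is part of the input, we may take $\alpha=1-\eta/(H+1)$. It is then NP-hard to distinguish a forced control from one with $\Delta(u)\ge(1-\eta)^2C$, which is almost the entire range of the value function.

## 4 Applications

An algorithm that cannot extract the decision from $\hat S$ may explore further, for instance by column generation. We now show that it may have to go almost as far as in the worst case.

**Definition 3.** *A* planner *receives $i_0$ and a tolerance $\varepsilon$ with $1/\varepsilon\in\mathbb N$. It explores states adaptively and returns a control at $i_0$. A deterministic planner must return an $\varepsilon$-optimal control for every $(c,d)$-MDP. A randomized planner must do so with probability at least $2/3$. A planner is* efficient *if its running time is bounded by a polynomial in $1/\varepsilon$ and the length of the data it reads.*

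For an MDP, let $N$ be the size of the smallest neighborhood $S(i_0,H)$ that forces some control. This number exists, because a large enough neighborhood has an empty boundary.

**Theorem 2.** *Let $c,d\ge2$ and $\gamma>0$.*

- *(i) Assume ETH. For every efficient deterministic planner there are arbitrarily small $\varepsilon$ and $(c,d)$-MDPs with $N\le(\log(1/\varepsilon))^{1+\gamma}$ on which the planner explores more than $(1/\varepsilon)^{\kappa-\gamma}$ states.*
- *(ii) Assume the randomized ETH, and let $\kappa_0=\log c/\log(1/\alpha)$. For every efficient randomized planner there are arbitrarily small $\varepsilon$ and $(c,d)$-MDPs with $N\le(\log(1/\varepsilon))^{1+\gamma}$ on which, with probability at least $1/4$, the planner explores more than $(1/\varepsilon)^{\kappa_0-\gamma}$ states.*

*Proof.* (i) Suppose that some efficient planner violates the claim. Then, for all small $\varepsilon$, it explores at most $(1/\varepsilon)^{\kappa-\gamma}$ states whenever $N\le(\log(1/\varepsilon))^{1+\gamma}$. Choose rational numbers $\theta$ and $\kappa'$ with

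$$\frac1{1+\gamma}<\theta<1,\qquad\max\{0,\kappa-\gamma\}<\kappa'<\kappa.$$

We show how to decide a formula with $n$ clauses in time $2^{O(n^\theta)}$. We may assume that $n$ is large.

Apply Lemma 1 with $k=6$, and put $\varepsilon=2^{-\lceil n^\theta\rceil}$ and $\rho=\alpha^{H+1}$. By (a),

$$|\hat S|\le(\log(1/\varepsilon))^{1+\gamma},\qquad\rho=\varepsilon^{o(1)}.\tag{5}$$

Let $M$ be the least power of two with $M\ge(1/\varepsilon)^{\kappa'}$. Let $L$ be the least integer with $(cd)^L\ge2M$.

We define a completion $\mathcal M$. Each state in $D$ is absorbing, with its stage cost chosen so that its value is $C-2\varepsilon/\rho$. Every other boundary state is the root of its own tree of depth $L$, of the kind described in [3, Remark 2]. That is, each inner node has $c$ controls, and each control leads uniformly to $d$ new nodes. The leaves are absorbing, and all stage costs in the trees are $1$.

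The roots of the trees have value $C$. By (b), the controls $u$ and $u'$ have values $\rho C-2\varepsilon$ and $\rho C$ in $\mathcal M$. Hence the planner returns $u$.

Name each tree node by its root and its path from the root. The data of any state can then be produced in time polynomial in $n$. If the planner explores at most $M$ states, it halts within a time bound polynomial in $n$ and $1/\varepsilon$. By simulating it for that long, we learn in time $2^{O(n^\theta)}$ whether it explores at most $M$ states. We claim that this happens exactly if the formula is unsatisfiable.

If the formula is unsatisfiable, then $\hat S$ forces $u$ by (c). So $N\le|\hat S|$, and the planner explores at most $M$ states by (5).

Now let the formula be satisfiable, and suppose that the planner explores at most $M$ states. Then at least half of the leaves of every tree remain unexplored. For $j\in Z$, let $r_j$ be the largest probability with which a policy starting at $j$ ends in an unexplored leaf. Uniformly random controls lead to a uniformly random leaf, so $r_j\ge1/2$.

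Lower the stage cost of the unexplored leaves below $j$ by $1/(2r_j)$. The new costs are rational and lie in $[0,1]$. The value of each $j\in Z$ becomes $C-\sigma$, where $\sigma=\alpha^LC/2$. The planner reads the same data as before, so it still returns $u$.

For the new boundary values $b$, property (d) gives

$$Q^b(u')\le\rho(C-\sigma),\qquad Q^b(u)\ge\rho\Big(C-\frac\sigma2\Big)-2\varepsilon.$$

Therefore

$$\ell(u)\ge\frac{\rho\sigma}2-2\varepsilon.\tag{6}$$

On the other hand,

$$\alpha^L=(cd)^{-L/\kappa}\ge(2cdM)^{-1/\kappa}=\Omega(\varepsilon^{\kappa'/\kappa}).$$

Together with (5) and $\kappa'<\kappa$, this shows that $\rho\sigma/\varepsilon\to\infty$. So $\ell(u)>\varepsilon$, which contradicts the correctness of the planner. The claim follows, and it contradicts ETH.

(ii) Suppose again that some planner violates the statement. Repeat the construction with $\kappa_0$ in place of $\kappa$. Use trees with deterministic transitions, and let $L$ be the least integer with $c^L\ge100M$. Let $p$ be the probability that the planner explores at most $M$ states of $\mathcal M$ and returns $u$. If the formula is unsatisfiable, then $p\ge2/3-1/4>0.41$.

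If it is satisfiable, we hide cheap leaves as in [6]. Choose a uniformly random leaf below each $j\in Z$, and set its stage cost to zero. Then (6) holds with $\sigma=\alpha^LC=\Omega(\varepsilon^{\kappa'/\kappa_0})$. So $u$ is not $\varepsilon$-optimal, whichever leaves were chosen.

A run on $\mathcal M$ that explores at most $M$ states meets a chosen leaf with probability at most $M/c^L\le1/100$. Hence $0.99\,p\le1/3$, and thus $p<0.34$. A constant number of simulations distinguishes the two cases with bounded error, which contradicts the randomized ETH. $\square$

*Remark 3.* The proof needs the exact inequality in Lemma 1(c). Further exploration confines the boundary values to a tiny box. If $u'$ carried an extra cost to pay for the vertices in $B$, that cost would eventually settle the decision. The betting stage makes such a cost unnecessary.

## 5 Algorithmic Approach

We turn to what can be computed. All our algorithms for controls rest on one observation. If $a$ is an affine function of $b$, then

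$$\max_b\big(Q^b(u)-a(b)\big)=\max_{J\in P}\Big(g(i_0,u)+\alpha\sum_jp_{i_0j}(u)J(j)-a(J|_{\partial\hat S})\Big).\tag{7}$$

Indeed, for a fixed boundary part $b$, the objective on the right is maximized by $J^b$. So if $J^b(i_0)$ is written as a minimum of affine functions of $b$, then (1) can be evaluated with one linear program per function.

**Theorem 3.** *Let the data on $\hat S$ be given.*

- *(i) The number $\Delta(u)$ can be computed by solving at most $c^{|\hat S|}$ linear programs of polynomial size. For $d\ge2$, deciding whether $\hat S$ forces $u$ is coNP-complete.*
- *(ii) For $d=1$, the number $\Delta(u)$ can be computed in polynomial time.*
- *(iii) Let $\mu$ be a policy on $\hat S$. Over all completions and all extensions of $\mu$, the largest value of $J_\mu(i_0)-J^*(i_0)$ is $J^C_\mu(i_0)-J^0(i_0)$. The smallest value is the optimum of the linear program*
$$\min\big\{J_\mu^{b}(i_0)-J(i_0)\;\big|\;J\in P,\ b=J|_{\partial\hat S}\big\}.\tag{8}$$

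*Proof.* (i) Apply (7) to the functions $b\mapsto J^b_\nu(i_0)$ for all policies $\nu$ on $\hat S$. A policy $\nu$ whose program has a positive optimum is a polynomially checkable witness for $\Delta(u)>0$. Hardness follows from Theorem 1.

(ii) For $j\in\partial\hat S$ and $1\le t\le|\hat S|$, consider the walks from $i_0$ that stay in $\hat S$ until they enter $j$ with transition $t$. Let $a_{jt}$ be their least discounted cost, which dynamic programming computes in polynomial time. Omitting the pairs for which there is no such walk, we have

$$J^b(i_0)=\min\Big\{J^C(i_0),\ \min_{j,t}\big(a_{jt}+\alpha^tb_j\big)\Big\}.$$

Every term on the right is at least $J^b(i_0)$. For the converse, take an optimal policy for $b$. If it leaves $\hat S$, it does so without repeating a state, and so its cost is at least one of the terms $a_{jt}+\alpha^tb_j$. Otherwise its cost does not depend on $b$ and is at least $J^C(i_0)$. Now apply (7).

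(iii) In a completion, let $b$ and $b'$ be the boundary parts of $J^*$ and $J_\mu$. Then $0\le b\le b'\le C$, and the gap equals $J_\mu^{b'}(i_0)-J^b(i_0)$. Every such pair occurs: give the boundary state $j$ two loops with stage costs $(1-\alpha)b_j$ and $(1-\alpha)b'_j$, and let $\mu$ use the second one.

By monotonicity, the gap is largest for $b=0$ and $b'=C$. For a given $b$, it is smallest for $b'=b$. Minimizing over $b$ gives (8). $\square$

*Remark 4.* By (iii), the separate bounds of [3] are already the best possible for showing that a policy is good. For showing that it is not optimal, program (8) can be much stronger. In the two-control example of Section 1, it refutes the more expensive policy from $\hat S=\{i_0\}$. A related linear program is used in apprenticeship learning [11].

Theorem 3 yields planners that match both exponents in Theorem 2(i). We do not claim that the exponent $\kappa_0$ in Theorem 2(ii) is optimal.

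**Corollary 1.** *There is a deterministic planner that explores at most $\min\{N,\,2(C/\varepsilon)^\kappa\}$ states. It is efficient if $d=1$. For every $d$ and every constant $K$, there is an efficient deterministic planner that always explores at most $2(C/\varepsilon)^\kappa$ states, and at most $N$ states if $N\le K\log(1/\varepsilon)$.*

*Proof.* Explore $S(i_0,H)$ for $H=0,1,\dots$ in turn. If $\alpha^{H+1}C\le\varepsilon$, return a control minimizing $Q^0$, which is correct by (2). Otherwise compute $\Delta$ for all controls at $i_0$, and return a forced control if there is one.

The last value of $H$ satisfies $\alpha^HC>\varepsilon$. So at most $2(cd)^H\le2(C/\varepsilon)^\kappa$ states are explored. For $d=1$, the planner is efficient by Theorem 3(ii).

For the last claim, compute $\Delta$ only while $|S(i_0,H)|\le K\log(1/\varepsilon)$. By Theorem 3(i), each such computation needs at most $(1/\varepsilon)^{K\log c}$ linear programs. $\square$

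Finally, one may be content with an additive approximation of $\Delta(u)$. Its cost is governed by $\tau=\log d/\log(1/\alpha)$. This is the exponent that [3] obtains for the number of states needed to evaluate one policy. Here it appears one exponential higher.

**Theorem 4.** *Let $c,d\ge2$. Given the data on any set $\hat S$, the number $\Delta(u)$ can be approximated within $\varepsilon$ in time $2^{O((1/\varepsilon)^\tau)}$ times a polynomial in the input length. Under ETH, $\tau$ cannot be replaced by a smaller constant.*

*Proof.* Let $T$ be the least integer with $\alpha^TC\le\varepsilon$, so that $d^T=O((1/\varepsilon)^\tau)$. Let $F(b)$ be the optimal cost from $i_0$ in the stopped problem when a trajectory that is still in $\hat S$ after $T$ transitions pays nothing further. Then

$$J^b(i_0)-\varepsilon\le F(b)\le J^b(i_0).$$

A plan for $T$ steps chooses a control for each of at most $1+d+\dots+d^{T-1}\le d^T$ histories, and its cost is affine in $b$. Thus $F$ is a minimum of at most $c^{d^T}$ affine functions. By (7), we can compute $\max_b(Q^b(u)-F(b))$ in the stated time. This number lies in $[\Delta(u),\Delta(u)+\varepsilon]$.

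For the lower bound, use the construction of Lemma 1 with $k=3$ and without the betting stage. After $u$, a vertex $w$ is drawn from $\lambda$, and the controller chooses three labels.

We implement the random choices by trees with at most $d$ children per node. By Kraft's inequality, the vertex $v$ can be drawn in $\lceil\log_d(|E|/\deg v)\rceil$ steps. An edge at $v$ can be drawn in $\lceil\log_d\deg v\rceil$ steps, and the vertex $w$ after $u$ in $\lceil\log_d|W|\rceil$ steps. All operations on labels take $O(1)$ binary steps. Using idle steps, give all trajectories a common length $H+1\le\log_d|E|+O(1)$ such that $\Lambda:=\alpha^{H+1}C\le1$. Set $g(i_0,u')=\Lambda/3$, and leave all other stage costs zero.

Suppose that the formula is unsatisfiable, and fix $b$. As in the proof of Lemma 1(c), we have $\lambda(B)\le1/3$. Choosing the three best labels is at least as good as $q_w$ for $w\notin B$, and it is worse by at most $C$ for $w\in B$. The discounted excess is at most $\Lambda/3$, so $\Delta(u)=0$.

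If the formula is satisfiable, let $b$ be $0$ on $Z$ and $C$ elsewhere. Then $Q^b(u')=\Lambda/3$ and $Q^b(u)\ge2\Lambda/3$, so $\Delta(u)\ge\Lambda/3$.

Hence accuracy $\varepsilon=1/\lceil7/\Lambda\rceil$ decides the formula. Since $(1/\varepsilon)^\tau=O(d^H)\le n^{1+o(1)}$, a smaller exponent would contradict ETH. $\square$
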